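\documentclass[12pt,a4paper]{amsart}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\jj}{\mathbf j}
\DeclareMathOperator{\prob}{prob}

\title{Exact confidence nets without buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite reflection group gives rise to a confidence net, a division of the line into random intervals each of which covers a location parameter with known probability. Francis, Stehl\'ik and Wynn found the generating function of these probabilities using buildings and the Chevalley factorization theorem. Here the buildings are replaced by one identity for the number of hyperplanes separating two points. The factorization theorem is not assumed: it is given a short proof by interpolation and a comparison of two means. The argument applies to every finite reflection group, including the previously excluded type $F_4$.
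\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The order statistics of a sample cut the real line into intervals that cover the median with known probabilities (Wilks~\cite{Wilks}). For a symmetric distribution one may cut instead at the subsample means (Hartigan~\cite{Hartigan}), or at the pairwise means that underlie the Wilcoxon signed rank test and the estimator of Hodges and Lehmann~\cite{HL}. Francis, Stehl\'ik and Wynn~\cite{FSW} call such a system of intervals a \emph{confidence net}. They showed that the pairwise means belong to the reflection group of type $B_n$, and that the other finite reflection groups have nets of their own.

Their main result \cite[Theorem~4.2]{FSW} is that, for a finite irreducible Coxeter group of rank $n$ other than $F_4$, the interval frequencies have generating function
\[
G(q)=\frac{\prod_{i=1}^n(1-q^{d_i})}{\prod_{i=1}^n(1-q^i)},
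\]
where the $d_i$ are the degrees of the basic invariants. Their proof turns lines into galleries of chambers and identifies the chambers on these galleries with minimal coset representatives, by way of the longest element. It then quotes the length distribution of those representatives and the Chevalley factorization theorem.

We give a proof that uses none of these. Section~\ref{sec:nets} defines the net and Section~\ref{sec:main} states the result. Section~\ref{sec:orbits} proves the factorization theorem from three textbook facts, and Section~\ref{sec:proof} deduces the result in one paragraph. Neither irreducibility nor any special property of the symmetric group is needed, so the formula extends to every finite reflection group and every direction of shift. Type $F_4$ is worked out in Section~\ref{sec:examples}.

The factorization theorem has several earlier proofs. The usual one, due to Solomon~\cite{Solomon}, is an induction over parabolic subgroups, based on an alternating character identity from the topology of the Coxeter complex; see \cite[Section~3.15]{Hum} or~\cite{Reiner}. Stembridge~\cite{Stembridge} gives a short proof of a version in terms of heights of roots, for crystallographic groups. Closest to ours is the Schubert calculus of Bernstein, Gelfand and Gelfand~\cite{BGG} and Demazure~\cite{Demazure}, carried over to all finite Coxeter groups by Hiller~\cite{Hiller}. From it we borrow the divided difference, and Kostant's idea of evaluating polynomials on a regular orbit. In particular, Lemma~\ref{lem:degree} is essentially the uniqueness property of the Kostant polynomials (see \cite[Section~5]{BGG} and Billey~\cite{Billey}). The saving is that these polynomials never have to be constructed, and no relations among divided differences are needed. The lemma gives an inequality between two distributions, and equality follows because their means agree.

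The identity in Section~\ref{sec:proof} is likewise a hyperplane count for something classical, the additivity of length over a parabolic subgroup \cite[Section~1.10]{Hum}. In that form it is immediate, and one of its terms is already the index of the covering interval.

\section{Reflection groups and confidence nets}\label{sec:nets}

Let $W$ be a finite group generated by orthogonal reflections of $\R^n$. The hyperplanes fixed by its reflections are its \emph{mirrors}, with normal vectors called \emph{roots}. A point is \emph{regular} if it lies on no mirror. The mirrors cut $\R^n$ into cones, which $W$ permutes simply transitively \cite[Sections~1.8 and~1.12]{Hum}. So there are $m=|W|$ cones, and the orbit of a regular point has one point in each. Put
\[
\delta_W(x,z)=\#\{\text{mirrors with $x$ and $z$ strictly on opposite sides}\}.
\]
Then $\delta_W(wx,wz)=\delta_W(x,z)$ for $w\in W$, and $\delta_W(x,\cdot)$ is constant on the interior of each cone. On regular points $\delta_W$ satisfies the triangle inequality.

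\subsection{The net}
Fix a non-zero vector $v$; the main case is $v=\jj=(1,\dots,1)^T$. We observe a random vector $Y$ with a density, and assume that $Z=Y-\theta v$ falls in each cone with probability $1/m$. As in~\cite{FSW}, a mirror is \emph{live} if it does not contain $v$. The line $t\mapsto y-tv$ meets the live mirror with root $a$ at $t=a^Ty/a^Tv$. List these values as $\theta_1(y)\le\dots\le\theta_{N-1}(y)$. The net consists of the intervals
\[
U_0=(-\infty,\theta_1],\quad U_1=[\theta_1,\theta_2],\quad\dots,\quad U_{N-1}=[\theta_{N-1},\infty).
\]
Since
\[
\frac{a^TY}{a^Tv}-\theta=\frac{a^TZ}{a^Tv},
\]
an endpoint lies below $\theta$ exactly when its mirror separates $Z$ from $v$. With probability one $Z$ is regular, and then no endpoint equals $\theta$, so
\begin{equation}\label{eq:index}
\theta\in U_j(Y)\iff \delta_W(v,Z)=j.
\end{equation}
Thus $\prob\{U_j\ni\theta\}=N_j/m$, where $N_j$ is the number of cones inside which $\delta_W(v,\cdot)=j$.

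Let $K$ be the subgroup generated by the reflections in $W$ that fix $v$. Every element of $K$ fixes $v$, so the mirrors of $K$ are exactly the mirrors of $W$ that are not live. The \emph{frequencies} of the net and their generating function are
\[
n_j=\frac{N_j}{|K|},\qquad G(q)=\sum_{j=0}^{N-1}n_jq^j.
\]

\subsection{Standard position}\label{sec:standard}
Say that the model is in \emph{standard position} if $v=\jj$ and $K$ is the group $S_n$ of coordinate permutations, so that $n_j=N_j/n!$. This is the setting of~\cite{FSW}, where $S_n$ is taken to be a maximal parabolic subgroup.

Every irreducible group of rank $n$ other than $F_4$ can be so placed. Indeed, each of their Coxeter diagrams \cite[Section~2.4]{Hum} has a node whose removal leaves a path of $n-1$ nodes with unlabelled edges. The corresponding simple roots, scaled to length $\sqrt2$, have the same inner products as $e_1-e_2,\dots,e_{n-1}-e_n$, and so equal these vectors in suitable orthonormal coordinates. Their reflections generate $S_n$, and their span is $\jj^\perp$. A reflection whose root lies in the span of some simple roots belongs to the group generated by their reflections \cite[Proposition~1.10(a)]{Hum}. Hence $K=S_n$ for $v=\jj$.

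\section{The main result}\label{sec:main}

The $W$-invariant polynomials on $\R^n$ are generated by $n$ algebraically independent homogeneous polynomials~\cite{Chevalley}, whose degrees $d_1,\dots,d_n$ are the \emph{degrees} of $W$. If $W$ fixes a subspace pointwise, each dimension of that subspace contributes a degree $1$. Write
\[
G_W(q)=\prod_{i=1}^n\frac{1-q^{d_i}}{1-q}.
\]
We state the Chevalley factorization theorem in terms of mirrors, and prove it in this form in the next section.

\begin{thm}\label{thm:factor}
For any finite reflection group $W$ and any regular points $x,z$,
\[
\sum_{w\in W}q^{\delta_W(x,wz)}=G_W(q).
\]
\end{thm}

The second formula in the next theorem is \cite[Theorem~4.2]{FSW}.

\begin{thm}\label{thm:main}
Let $W$ be any finite reflection group on $\R^n$ and let $v\ne0$. If $W$ has degrees $d_1,\dots,d_n$ and $K$ has degrees $c_1,\dots,c_n$, then the frequencies of the net have generating function
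\begin{equation}\label{eq:general}
G(q)=\frac{\prod_{i=1}^n(1-q^{d_i})}{\prod_{i=1}^n(1-q^{c_i})}.
\end{equation}
In particular, for a finite irreducible Coxeter group other than $F_4$, taken in standard position,
\begin{equation}\label{eq:FSW}
G(q)=\frac{\prod_{i=1}^n(1-q^{d_i})}{\prod_{i=1}^n(1-q^i)}.
\end{equation}
\end{thm}

For example, in type $B_n$ the live mirrors are $z_i+z_k=0$ for $i\le k$. The index~\eqref{eq:index} counts the means $(y_i+y_k)/2$ below $\theta$, and so is the signed rank statistic. The degrees are $2,4,\dots,2n$, and \eqref{eq:FSW} returns its familiar generating function $\prod_{i=1}^n(1+q^i)$.

\section{Mirrors, orbits and polynomials}\label{sec:orbits}

Fix a regular point $x$, let $X=Wx$ be its orbit, and write $\ell(u)=\delta_W(x,u)$ for $u\in X$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] $W$ is generated by reflections $s$ with $\delta_W(x,sx)=1$, namely those in the walls of the cone containing $x$ \cite[Sections~1.4 and~1.5]{Hum}.
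\item[(F2)] There are $m=|W|$ homogeneous polynomials $b_1,\dots,b_m$ such that every polynomial is uniquely $\sum h_ib_i$ with the $h_i$ invariant (\cite{Chevalley}, \cite[Section~3.6]{Hum}).
\item[(F3)] The number of mirrors is $r=\sum_{i=1}^n(d_i-1)$ \cite[Section~3.9]{Hum}.
\end{enumerate}
None of them relates $\ell$ to the degree of a polynomial. That is done by the following lemma.

\begin{lem}\label{lem:degree}
If a polynomial $f$ is not identically zero on $X$, then $f(u)\neq0$ for some $u\in X$ with $\ell(u)\le\deg f$.
\end{lem}

\begin{proof}
Use induction on $\deg f$. If $f$ is constant on $X$, take $u=x$. Otherwise $f(z)-f(sz)$ is not identically zero on $X$ for some generator $s$ in (F1). This polynomial vanishes on the mirror $a^Tz=0$ of $s$, so
\[
f(z)-f(sz)=(a^Tz)\,g(z),\qquad \deg g<\deg f.
\]
By induction $g(u)\ne0$ for some $u\in X$ with $\ell(u)<\deg f$. As $u$ is regular, $f(u)\ne f(su)$, so $f$ is non-zero at $u$ or at $su$. Either point will do, because
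\[
\ell(su)\le\delta_W(x,sx)+\delta_W(sx,su)=1+\ell(u)\le\deg f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The sum has one term for each cone, so we may take $z=x$. Counting dimensions degree by degree in (F2) gives
\begin{equation}\label{eq:hilbert}
\frac1{(1-q)^n}=\frac{\sum_{i=1}^mq^{\deg b_i}}{\prod_{i=1}^n(1-q^{d_i})},
\quad\text{that is,}\quad
\sum_{i=1}^mq^{\deg b_i}=G_W(q).
\end{equation}
Number the $b_i$ in order of non-decreasing degree, and the points $u_1,\dots,u_m$ of $X$ in order of non-decreasing $\ell$. It is enough to show that $\ell(u_i)=\deg b_i$ for every $i$.

Every function on the finite set $X$ is the restriction of a polynomial, and invariants are constant on $X$. So the $b_i$ span the $m$-dimensional space of functions on $X$, and are therefore linearly independent there. Given $i$, some non-trivial linear combination $f$ of $b_1,\dots,b_i$ vanishes at the $i-1$ points $u_1,\dots,u_{i-1}$. It is not identically zero on $X$, so Lemma~\ref{lem:degree} gives a point $u_k$ with $f(u_k)\ne0$ and $\ell(u_k)\le\deg f$. Necessarily $k\ge i$, and hence
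\begin{equation}\label{eq:ineq}
\ell(u_i)\le\ell(u_k)\le\deg f\le\deg b_i.
\end{equation}

Now compare means. Each mirror has half of $X$ on either side, since its reflection preserves $X$ and exchanges the sides. So the mean of the $\ell(u_i)$ is $r/2$. By~\eqref{eq:hilbert}, the degree of a uniformly chosen $b_i$ is distributed as a sum of $n$ independent variables, the $k$th uniform on $\{0,\dots,d_k-1\}$. By (F3) its mean is also $r/2$. Therefore equality holds in~\eqref{eq:ineq} for every $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Choose a regular point $x$ so close to $v$ that no live mirror separates them. Counting the live mirrors and the mirrors of $K$ separately gives, for every regular $z$,
\begin{equation}\label{eq:split}
\delta_W(x,z)=\delta_W(v,z)+\delta_K(x,z).
\end{equation}
Since $K$ fixes $v$, we have $\delta_W(v,kz)=\delta_W(v,z)$ for $k\in K$. Theorem~\ref{thm:factor} for $K$ therefore gives
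\[
\sum_{k\in K}q^{\delta_W(x,kz)}=q^{\delta_W(v,z)}\,G_K(q).
\]
Sum this over $z\in Wx$. For each $k$ the point $kz$ also runs through $Wx$, so the left side becomes $|K|\,G_W(q)$, by Theorem~\ref{thm:factor} for $W$. The right side becomes $\sum_jN_jq^j\,G_K(q)=|K|\,G(q)\,G_K(q)$. Thus $G=G_W/G_K$, which is~\eqref{eq:general}. In standard position $K=S_n$, whose invariants are generated by the elementary symmetric polynomials. Then $c_i=i$, which gives~\eqref{eq:FSW}.\qed

\section{Further examples}\label{sec:examples}

In both examples $v=\jj$.

\subsection{Type $F_4$}
The roots are $\pm e_i$, $\pm e_i\pm e_k$ for $i<k$, and $\frac12(\pm1,\pm1,\pm1,\pm1)^T$. Those orthogonal to $\jj$ form a system of type $B_3$, so $K$ has order $48$ and degrees $1,2,4,6$. Writing $\bar y$ for the sample mean, the $15$ live mirrors give the endpoints
\[
y_i,\qquad \tfrac12(y_i+y_k)\ \ (i<k),\qquad \bar y,\qquad 2\bar y-y_i.
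\]
The degrees of $F_4$ are $2,6,8,12$, so
\[
G(q)=\frac{(1-q^8)(1-q^{12})}{(1-q)(1-q^4)}=(1+q^4)(1+q+\dots+q^{11}).
\]
Each of the eight central intervals covers $\theta$ with probability $1/12$, and each of the other eight with probability $1/24$.

\subsection{Type $E_8$}
This case shows why the position of the group must be specified. Take the roots $\pm e_i\pm e_k$ for $i<k$, together with $\frac12\sum\lambda_ie_i$, where $\lambda_i=\pm1$ and $\prod\lambda_i=-1$. Only the roots $\pm(e_i-e_k)$ are orthogonal to $\jj$. The position is standard, there are $120-28=92$ live mirrors, and \eqref{eq:FSW} gives the net of $93$ intervals found in~\cite{FSW}.

With the other convention $\prod\lambda_i=1$, which is the one printed in \cite[Section~7.1]{FSW}, the vector $\jj/2$ is a root and $K$ has type $E_7$. The net then has $58$ intervals, and \eqref{eq:general} gives
\[
G(q)=\frac{(1-q^{20})(1-q^{24})(1-q^{30})}{(1-q)(1-q^6)(1-q^{10})}.
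\]

\section{Conclusions and further work}

The index of the covering interval counts the mirrors between the error vector and the direction of shift. Adding the mirrors that contain that direction gives~\eqref{eq:split}, and this accounts for the quotient in the formula. Francis, Stehl\'ik and Wynn also ask for nets for several parameters. There the line $y-tv$ becomes an affine subspace, whose cells are no longer determined by a single count, and the present argument does not give their individual coverage probabilities.

\begin{thebibliography}{99}

\bibitem{BGG}
I.~N. Bernstein, I.~M. Gelfand and S.~I. Gelfand.
Schubert cells and cohomology of the spaces $G/P$.
\emph{Russian Math. Surveys}, 28(3):1--26, 1973.

\bibitem{Billey}
S.~C. Billey.
Kostant polynomials and the cohomology ring for $G/B$.
\emph{Proc. Natl. Acad. Sci. USA}, 94(1):29--32, 1997.

\bibitem{Chevalley}
C.~Chevalley.
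Invariants of finite groups generated by reflections.
\emph{Amer. J. Math.}, 77(4):778--782, 1955.

\bibitem{Demazure}
M.~Demazure.
Invariants sym\'etriques entiers des groupes de Weyl et torsion.
\emph{Invent. Math.}, 21:287--301, 1973.

\bibitem{FSW}
A.~R. Francis, M.~Stehl\'ik and H.~P. Wynn.
``Building'' exact confidence nets.
\emph{Bernoulli}, 23(4B):3145--3165, 2017.
Numbering as in arXiv:1407.8375.

\bibitem{Hartigan}
J.~A. Hartigan.
Using subsample values as typical values.
\emph{J. Amer. Statist. Assoc.}, 64:1303--1317, 1969.

\bibitem{Hiller}
H.~Hiller.
\emph{Geometry of Coxeter Groups}.
Pitman, 1982.

\bibitem{HL}
J.~L. Hodges and E.~L. Lehmann.
Estimates of location based on rank tests.
\emph{Ann. Math. Statist.}, 34:598--611, 1963.

\bibitem{Hum}
J.~E. Humphreys.
\emph{Reflection Groups and Coxeter Groups}.
Cambridge University Press, 1990.

\bibitem{Reiner}
V.~Reiner.
Notes on Poincar\'e series of finite and affine Coxeter groups.
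\url{https://www-users.cse.umn.edu/~reiner/Papers/SteinbergNotes.pdf}.

\bibitem{Solomon}
L.~Solomon.
The orders of the finite Chevalley groups.
\emph{J. Algebra}, 3:376--393, 1966.

\bibitem{Stembridge}
J.~R. Stembridge.
On the Poincar\'e series and cardinalities of finite reflection groups.
\emph{Proc. Amer. Math. Soc.}, 126:3177--3181, 1998.

\bibitem{Wilks}
S.~S. Wilks.
Order statistics.
\emph{Bull. Amer. Math. Soc.}, 54:6--50, 1948.

\end{thebibliography}

\end{document}
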